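\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Multi-Class Classification:\\ Short Proofs of the Mirror Descent Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Reshetova's risk bounds for multi-class classification by stochastic mirror descent. The oracle inequality is proved without the three-point identity. The large deviation bound, with two necessary corrections to its statement, is proved without a martingale concentration inequality or a union bound, and its failure probability improves from $e^{1-\theta}+e^{-\theta^2/4}$ to $e^{1-\theta}$.
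\end{abstract}

\section{Introduction}

When a classifier chooses among many labels, it matters how its error grows with their number $k$. \citet{reshetova} studied this question for margin classifiers trained by stochastic mirror descent \citep{ny,bt}. Her main result is an excess risk bound in two forms: in expectation (her Corollary~1) and with high probability (her Corollary~2). Suitable geometries then give the rates $\sqrt{k/n}$, $\sqrt{\ln (k)/n}$ and $\sum_y\sqrt{p(y)/n}$, where $n$ is the sample size and $p$ is the class distribution.

The usual proof of the expectation bound applies the three-point identity or inequality \citep{ct,bt,tseng}, cancels the terms containing the difference of consecutive iterates, and treats the starting point separately. We instead follow the function that each step minimizes, shifted to be nonnegative. One inequality then covers the start and all the steps, and the difference of iterates never appears. We rely on the standard fact, which also underlies the three-point inequality, that adding an affine function does not change a Bregman divergence. The classical argument is already short, so the saving here is modest.

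The larger saving is in the deviation bound, where the noise enters through a linear and a quadratic term. The proof of \citet{reshetova} has the form of those in \citet{njls} and \citet{lns}. It bounds the moment generating function of the linear term in two ranges of the parameter, optimizes a Chernoff bound, proves a second tail bound for the quadratic term, and takes a union bound. \citet{ep} also use two tail bounds, and allow heavier tails. \citet{en} and \citet{liu} put both terms in one exponent, using a power series lemma and recursively chosen weights; see also \citet{vp}. These later works obtain conclusions that we do not seek, such as bounds on unbounded domains.

We also use one exponent, but need neither that lemma nor the weights. Our observation is that, after division by the deviation scale in the statement, the noise of each step is a \emph{convex combination} of a centered variable $a$ and a variable $q\ge a^2$. A single line then bounds both terms together. Its tools, $e^a\le a+e^{a^2}$ and Jensen's inequality, are those used by \citet{njls} in the small-parameter range.

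Section 2 fixes the setting. Sections 3 and 4 prove the two bounds, numbered as in \citet{reshetova}. The examples in Section 4 and the weighted geometry of Section 5 recover the rates in $k$.

\section{Preliminaries}

Let $(x_m,y_m)$, $m=1,\dots,n$, be independent copies of a pair $(x,y)\in\R^d\times\{1,\dots,k\}$ with $x$ integrable. The parameter $w=(w_1,\dots,w_k)$ ranges over a compact convex set $\cW\subset\R^{d\times k}$ with more than one point. For scores $f(x,y,w)=\la x,w_y\ra$ and $\rho>0$, the margin and the loss are
\[
\mu(x,y,w)=f(x,y,w)-\max_{y'\ne y}f(x,y',w),\qquad
\ell(x,y,w)=\max\{0,\,1-\mu(x,y,w)/\rho\}.
\]
The risk is $F(w)=\E\,\ell(x,y,w)$, and $w^*$ minimizes it on $\cW$. The proofs of the two bounds use the convexity of $\ell$ in $w$, but not its particular form.

Fix a measurable subgradient $g(x,y,w)\in\partial_w\ell(x,y,w)$ and put $\bar g(w)=\E\, g(x,y,w)$. Averaging the subgradient inequality shows that $\bar g(w)\in\partial F(w)$. We equip $\R^{d\times k}$ with any norm $\|\cdot\|$, write $\|\cdot\|_*$ for its dual, and let $D$ be the diameter of $\cW$.

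\section{Oracle inequalities}

Let $\psi$ be continuously differentiable and strongly convex on $\cW$, in the sense that
\[
\Delta(w,u):=\psi(w)-\psi(u)-\la\nabla\psi(u),w-u\ra\ge\tfrac12\|w-u\|^2 ,
\]
and put $U^2=\max_\cW\psi-\min_\cW\psi$. Given deterministic steps $\alpha_m>0$ and writing $g^m=g(x_m,y_m,w^m)$, the algorithm is
\[
w^1=\argmin_{w\in\cW}\psi(w),\qquad
w^{m+1}=\argmin_{w\in\cW}\{\Delta(w,w^m)+\alpha_m\la g^m,w-w^m\ra\}.
\]
All sums over $m$ run from $1$ to $n$. Set $A=\sum_m\alpha_m$, $S=\sum_m\alpha_m^2$ and $\gamma_m=\alpha_m/A$. The output is $w^{(n)}=\sum_m\gamma_mw^m$.

\begin{lemma}\label{lem}
For every $w\in\cW$,
\[
\sum_m\alpha_m\la g^m,w^m-w\ra\le U^2+\frac12\sum_m\alpha_m^2\|g^m\|_*^2 .
\]
\end{lemma}

\begin{proof}
Define $h_1=\psi-\psi(w^1)$ and
\[
h_{m+1}(w)=\Delta(w,w^m)+\alpha_m\la g^m,w-w^m\ra+\tfrac12\alpha_m^2\|g^m\|_*^2 .
\]
These functions are nonnegative on $\cW$, as $h_{m+1}(w)\ge\frac12(\|w-w^m\|-\alpha_m\|g^m\|_*)^2$. Since $w^m$ minimizes $h_m$ on $\cW$, we have $\la\nabla h_m(w^m),w-w^m\ra\ge0$. Since $h_m-\psi$ is affine,
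\begin{equation}\label{eq:key}
\Delta(w,w^m)=h_m(w)-h_m(w^m)-\la\nabla h_m(w^m),w-w^m\ra\le h_m(w).
\end{equation}
Thus $h_{m+1}(w)-h_m(w)\le\alpha_m\la g^m,w-w^m\ra+\frac12\alpha_m^2\|g^m\|_*^2$. Sum over $m$, and use $h_{n+1}\ge0$ and $h_1\le U^2$.
\end{proof}

Let $\xi^m=g^m-\bar g(w^m)$, and let $\E_m$ denote expectation given the first $m-1$ observations. These determine $w^m$ and are independent of $(x_m,y_m)$, so $\E_m\xi^m=0$.

\begin{cor}\label{cor:mean}
Suppose that $\E\|g(x,y,u)\|_*^2\le G^2$ for all $u\in\cW$. Then for every $w\in\cW$,
\[
\E F(w^{(n)})-F(w)\le\frac{U^2+G^2\sum_m\alpha_m^2/2}{\sum_m\alpha_m}.
\]
\end{cor}

\begin{proof}
By convexity, $A(F(w^{(n)})-F(w))\le\sum_m\alpha_m\la\bar g(w^m),w^m-w\ra$. Substituting $\bar g(w^m)=g^m-\xi^m$ and applying Lemma~\ref{lem} gives
\begin{equation}\label{eq:path}
A\big(F(w^{(n)})-F(w)\big)\le U^2+\sum_m\Big(\alpha_m\la\xi^m,w-w^m\ra+\tfrac12\alpha_m^2\|g^m\|_*^2\Big).
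\end{equation}
The inner products have mean zero, and $\E_m\|g^m\|_*^2\le G^2$.
\end{proof}

In particular, the choice $\alpha_m=\sqrt2\,U/(G\sqrt n)$ yields
\begin{equation}\label{eq:rate}
\E F(w^{(n)})-F(w^*)\le\frac{\sqrt2\,UG}{\sqrt n}.
\end{equation}
The case $m=1$ of \eqref{eq:key} also gives $\frac12\|w-w^1\|^2\le U^2$ on $\cW$, so $D^2\le8U^2$.

\section{Probability inequalities}

If the noise has light tails, \eqref{eq:path} also controls an exponential moment of the excess risk.

\begin{cor}\label{cor:tail}
Suppose that $\sigma>0$ and that, for all $u\in\cW$,
\[
\|\bar g(u)\|_*\le L,\qquad
\E\exp\big(\|g(x,y,u)-\bar g(u)\|_*^2/\sigma^2\big)\le e .
\]
Then for every $\theta>0$, with probability at least $1-e^{1-\theta}$,
\[
F(w^{(n)})-F(w^*)\le L^2\sum_m\alpha_m\gamma_m+\frac{U^2}{\sum_m\alpha_m}
+\theta\bigg(\sqrt{D^2\sigma^2\sum_m\gamma_m^2}+\sigma^2\sum_m\alpha_m\gamma_m\bigg).
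\]
\end{cor}

\begin{proof}
Put $s=\sigma\sqrt S$, $t=D/(D+s)$, and
\[
a_m=\frac{\alpha_m\la\xi^m,w^*-w^m\ra}{Ds},\qquad
q_m=\frac{\alpha_m^2\|\xi^m\|_*^2}{s^2}.
\]
Then $\E_ma_m=0$ and $a_m^2\le q_m$. As $\frac12\|g^m\|_*^2\le L^2+\|\xi^m\|_*^2$, inequality \eqref{eq:path} gives
\[
Z:=\frac{A\big(F(w^{(n)})-F(w^*)\big)-U^2-L^2S}{Ds+s^2}\le\sum_m\big(ta_m+(1-t)q_m\big).
\]
Every real $a$ satisfies $e^a\le a+e^{a^2}$. This is clear for $a\ge1$, and for $a\le1$ we have $e^a-1-a=a^2\int_0^1(1-v)e^{va}\,dv\le(e-2)a^2\le e^{a^2}-1$. Hence, by convexity of the exponential,
\[
\E_me^{ta_m+(1-t)q_m}
\le\E_m\big[t(a_m+e^{q_m})+(1-t)e^{q_m}\big]
=\E_me^{q_m}\le e^{\alpha_m^2/S}.
\]
The last step is Jensen's inequality for the concave power $z^{\alpha_m^2/S}$, applied to $z=e^{\|\xi^m\|_*^2/\sigma^2}$. The exponents $\alpha_m^2/S$ sum to one, so conditioning successively for $m=n,\dots,1$ gives $\E e^Z\le e$. By Markov's inequality $\P\{Z>\theta\}\le e^{1-\theta}$. This is the claim, because $S/A=\sum_m\alpha_m\gamma_m$ and $S/A^2=\sum_m\gamma_m^2$.
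\end{proof}

If the hypothesis of Corollary~\ref{cor:mean} also holds, we may take $L=G$. The steps used in \eqref{eq:rate} then give
\begin{equation}\label{eq:tailrate}
\P\bigg\{F(w^{(n)})-F(w^*)>\frac{3UG}{\sqrt{2n}}
+\frac{\theta}{\sqrt n}\bigg(D\sigma+\frac{\sqrt2\,U\sigma^2}{G}\bigg)\bigg\}\le e^{1-\theta}.
\end{equation}

\medskip\noindent{\bf Comparison with the printed statement.}
Two squares are missing from Corollary~2 of \citet{reshetova}. Its hypothesis has the norm of the noise unsquared, although the derivation of her inequality (5) uses the square. Its conclusion has $U$ under the root, where we have $D^2$, because her proof normalizes a squared inner product by the diameter bound $2\sqrt2\,U$ instead of its square. With both squares restored, her argument gives our threshold with $8U^2$ in place of $D^2$, and failure probability $e^{1-\theta}+e^{-\theta^2/4}$. Corollary~\ref{cor:tail} implies that statement. It also gives the printed threshold whenever $D^2\le U$, for instance when $U\le1/8$.

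Neither square can be omitted, as the following example shows. Take $k=d=2$, $\rho=1$, $y=1$ and $x=c(\zeta,1)$, where $c>0$ and $\zeta$ is uniform on $\{0,2\}$. Use the Euclidean norm, $\psi=\frac12\|\cdot\|^2$, $\alpha_m=c^{-2}$, and
\[
\cW=\{w:\ w_1=(u/c,0),\ w_2=(0,2n/c),\ 0\le u\le n\}.
\]
Here $\ell=1+2n-\zeta u$, $L=2c$, $\|\xi^m\|_*=\sqrt2\,c$ and $D=\sqrt2\,U=n/c$. The terms of the threshold not involving $\theta$ sum to $n/2+4$. The iterates are $u_1=0$ and $u_{m+1}=\min\{n,u_m+\zeta_m\}$, so
\[
F(w^{(n)})-F(w^*)=n-\frac1n\sum_mu_m\ge\frac{n+1}2+\sum_m\Big(1-\frac mn\Big)(1-\zeta_m).
\]
The last sum has independent, bounded, centered terms, and its variance is asymptotic to $n/3$. By the central limit theorem, for any fixed $C$ the excess risk exceeds $n/2+C$ with probability at least $\frac12-o(1)$. Now let $\sigma^2=2c$.
\begin{itemize}
\item For $c=1$ both versions of the hypothesis hold. With $U$ under the root, the coefficient of $\theta$ is $2^{1/4}+2$.
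\item For $c=n$ the unsquared hypothesis holds. With $D^2$ under the root, the coefficient of $\theta$ is $\sqrt2+2/n$.
\end{itemize}
In both cases the bound fails for $\theta=3$ and large $n$, since $e^{-2}+e^{-9/4}<\frac14$.

\medskip\noindent{\bf Examples.}
Suppose that $\|x\|_2\le X$. Choose $g=0$ where the loss vanishes. Elsewhere let $g$ have the block $-x/\rho$ in position $y$, the block $x/\rho$ in the position of a best competing label $y'$, and zeros in the other positions.
\begin{enumerate}
\item Let $\cW=\{w:\max_i\|w_i\|_2\le\Omega\}$, with the Euclidean norm and $\psi=\frac12\|\cdot\|^2$. Then $U^2=k\Omega^2/2$, we may take $G^2=2X^2/\rho^2$, and \eqref{eq:rate} reads
\[
\E F(w^{(n)})-F(w^*)\le\frac{\Omega X}{\rho}\sqrt{\frac{2k}{n}}.
\]
\item Let $k\ge3$, $\|w\|=\sum_i\|w_i\|_2$ and $\cW=\{w:\|w\|\le\Omega\}$. For $r=1+1/\ln k$, the function $\psi_0(w)=\frac{e\ln k}{r}\sum_i\|w_i\|_2^r$ is strongly convex with modulus one on the unit ball of this norm \citep{nn}. Take $\psi(w)=\Omega^2\psi_0(w/\Omega)$. Then $U^2\le e\Omega^2\ln k$, we may take $G=X/\rho$, and
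\[
\E F(w^{(n)})-F(w^*)\le\frac{\Omega X}{\rho}\sqrt{\frac{2e\ln k}{n}}.
\]
This is Reshetova's rate for $\Omega=1$, rescaled to radius $\Omega$.
\end{enumerate}
In both examples $\|g\|_*\le G$ always, so $\sigma=2G$ is admissible. By \eqref{eq:tailrate}, with probability at least $1-e^{1-\theta}$ the excess risk is at most $\frac32+8\theta$ times the displayed bound.

\section{Class probability}

Reshetova obtains her bound for unbalanced classes by a second analysis of the mirror step. It also follows directly from \eqref{eq:rate} with her weighted norm.

Keep $\|x\|_2\le X$ and the set $\cW$ of the first example. Let $p(i)=\P\{y=i\}$, and let $\hat p(i)>0$ be fixed numbers with $p(i)\le(1+\epsilon)\hat p(i)$. Estimates independent of the sample are covered by conditioning. Put
\[
b_i=\sqrt{\hat p(i)},\qquad B=\sum_ib_i,\qquad c_i^2=\frac{b_i}{\max_jb_j}.
\]
Use the scores $f(x,y,w)=c_y\la x,w_y\ra$, and replace $\rho$ in the loss by any $\rho_y\ge c_y\rho$. This includes the common margin $\rho_y=\rho$ and the rescaled margin $\rho_y=c_y\rho$.

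Take $\|w\|^2=\sum_ib_i\|w_i\|_2^2$ and $\psi=\frac12\|\cdot\|^2$, so that $U^2=B\Omega^2/2$. The subgradient chosen as above is zero or has the two blocks $-c_yx/\rho_y$ and $c_{y'}x/\rho_y$. Since $c_i^2/b_i$ does not depend on $i$,
\[
\|g(x,y,w)\|_*^2\le\frac{X^2}{\rho_y^2}\bigg(\frac{c_y^2}{b_y}+\frac{c_{y'}^2}{b_{y'}}\bigg)
=\frac{2X^2c_y^2}{\rho_y^2\,b_y}\le\frac{2X^2}{\rho^2b_y}.
\]
As $\sum_ip(i)/b_i\le(1+\epsilon)B$, we may take $G^2=2(1+\epsilon)BX^2/\rho^2$. Then \eqref{eq:rate} gives
\[
\E F(w^{(n)})-F(w^*)\le\frac{\Omega X\sqrt{2(1+\epsilon)}}{\rho\sqrt n}\sum_{i=1}^k\sqrt{\hat p(i)} .
\]
The bound for known positive class probabilities is the case $\hat p=p$, $\epsilon=0$.

\end{document}
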